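# The Optimal Exponent for Untuned Stochastic Gradient Methods with a Fixed Step Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far step normalization can reduce the sensitivity of a stochastic gradient method to an unknown Lipschitz constant $L$. The methods considered are $x_{k+1}=x_k-\alpha_kS(g_k)$, where $S$ is any fixed deterministic map, $\{\alpha_k\}$ is any bounded predetermined positive sequence, and neither depends on $L$. The objective is smooth and possibly nonconvex, and the estimates are unbiased with second moment at most $M_1+M_2\|\nabla f(x_k)\|^2$. For fixed accuracy and initial gap, every such method needs $L^{\tau-o(1)}$ iterations in the worst case, for an explicit exponent $\tau=\tau(M_2)$. One explicit method, given the noise constants and the accuracy, needs only $L^\tau$ iterations up to logarithmic factors. The exponent is $2$ for $M_2\le2$, is $3$ at $M_2=5$, is $4$ at $M_2=9$, and is asymptotic to $(1.325\ldots)\sqrt{M_2}$. With a constant stepsize and $M_2>1$, the smallest gradient norm that can be guaranteed is $L^{\tau/2}$, up to logarithmic factors. The trust-region-ish method of Curtis, Scheinberg, and Shi has superpolynomial complexity for all parameter sequences that do not depend on $L$.

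## 1 Introduction

The stochastic gradient (SG) method reaches a fixed accuracy in $O(L)$ iterations when its stepsize is proportional to $1/L$, where $L$ is a Lipschitz constant of the gradient [2, Thm. 4.8]. This constant is rarely known. A common safeguard is to normalize each gradient estimate, fully or in part, before stepping along it.

Curtis, Scheinberg, and Shi [6] designed their trust-region-ish method, TRish, with this motivation. They gave an example in which full normalization produces ascent in expectation. Their method therefore normalizes only estimates of intermediate norm and takes steps proportional to the estimate otherwise. Its guarantees, like the later ones in [1, 7], still require a stepsize of order $1/L$. One is left to ask whether a better normalization could remove this dependence and, if not, how much of it must remain.

This paper answers the question for all fixed normalizations at once. We rescale an example like the one in [6] and apply it repeatedly. This shows that the step length of any reliable method must grow at least like a certain power of $\|g_k\|$, determined by the relative noise constant $M_2$. That growth causes overshooting when $L$ is large, even with exact gradients. A sharp, dimension-free moment inequality shows that the same power, with one more logarithm, is also sufficient. The two bounds identify the optimal exponent of $L$.

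The closest earlier lower bounds concern particular methods. Yang, Li, Fatkhullin, and He [14] prove that untuned SG with polynomially decaying stepsizes depends exponentially on $L$, and that several adaptive methods avoid this. Hübler et al. [11] give lower bounds for untuned normalized momentum methods under relaxed smoothness. Faw et al. [9] show that clipped and normalized SG can fail when $M_2>2$, and Nekrasova et al. [13, Prop. H.6] extend one such example for clipping to bounded stepsize sequences. The bias of clipping under additive noise is quantified in [12]. We know of no earlier result that covers every map $S$ and every bounded schedule, or that finds the best dependence on $L$ attainable by normalization when $M_2>2$. Methods with memory, such as AdaGrad-Norm, converge without tuning for every $M_2$ [8] and lie outside our class.

Several ingredients have precedents. Division by a power of the gradient norm is analyzed for exact gradients in [4], and its stochastic bias is noted in [15]. Our moment inequality uses the classical device of a quadratic bound on the integrand. It extends the mean–median inequality [10] and is related to Cox's inequality for $p$-centers [5], which is stated in terms of a different norm. Our hard objectives follow the plan in [14] of an initial blow-up and a slow return, and are built by interpolation in the spirit of [3].

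Section 2 defines the class of methods, the exponent, and the optimal rule. Upper bounds are proved in §3 and lower bounds in §4, and §5 records their limitations. Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural.

## 2 Algorithm

We seek an approximately stationary point of $f:\mathbb R^n\to\mathbb R$. Fix $n\ge1$, $M_1\ge0$, $M_2\ge1$, $\Delta>0$, $\epsilon>0$, and $\delta\in(0,1)$. Let $\mathbb E_k$ denote expectation conditioned on the history up to $x_k$. A *problem* consists of an objective, a starting point, and a source of gradient estimates. We write $\mathcal P(L,\Delta)$ for the problems that satisfy the next two assumptions.

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

**Assumption 2.2.** For all $k$, one has $\mathbb E_k[g_k]=\nabla f(x_k)$ and $\mathbb E_k\|g_k\|^2\le M_1+M_2\|\nabla f(x_k)\|^2$.

A *normalized method* is an iteration
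$$x_{k+1}=x_k-\alpha_kS(g_k),\tag{2.1}$$
where $S:\mathbb R^n\to\mathbb R^n$ is a Borel map and $\{\alpha_k\}$ is a bounded deterministic positive sequence. Both may depend on the constants fixed above, but not on $L$. The map need not be continuous, monotone, or parallel to its argument.

The class contains SG, sign SG, normalized SG, and clipping at a fixed level. It also contains TRish with fixed $\gamma_1>\gamma_2>0$, for which $S(g)$ equals $\gamma_1g$, $g/\|g\|$, or $\gamma_2g$ according to whether $\|g\|$ lies below, in, or above $[1/\gamma_1,1/\gamma_2]$.

Let $T_\epsilon=\inf\{k:\|\nabla f(x_k)\|\le\epsilon\}$. The *complexity* of a method is
$$K(L)=\inf\{K:\ \mathbb P[T_\epsilon>K]\le\delta\ \text{ for every problem in }\mathcal P(L,\Delta)\},$$
which may be infinite.

### 2.1 The Critical Exponent

The following example measures how much noise is needed to cancel the expected step when step lengths grow like $\|g\|^p$.

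**Example 2.3.** *Let $\beta\in(0,1)$, $p=1-\beta$, and $t>0$. Let $\xi=e^{2t}$ with probability $1/(1+e^{2pt})$, and $\xi=-1$ otherwise. Its mean and standard deviation are $(e^{2t}-e^{2pt})/(1+e^{2pt})>0$ and $e^{pt}(1+e^{2t})/(1+e^{2pt})$. Hence*
$$\frac{\sqrt{\operatorname{Var}\xi}}{\mathbb E\xi}=\frac{\cosh t}{\sinh\beta t},\qquad\text{while}\qquad \mathbb E[\xi^p;\,\xi>0]=\mathbb P[\xi=-1].\tag{2.2}$$
*Thus $\xi/|\xi|^\beta$ has mean zero. For $\beta=\frac12$ and $e^{2t}=4$, the variable $\frac32\xi$ is the example in [6, §2.1].*

Minimizing the relative noise leads to the function
$$\nu(\beta)=\inf_{t>0}\frac{\cosh t}{\sinh\beta t},\qquad\beta\in(0,1].$$
For $\beta<1$ the infimum is attained, since the ratio diverges at both ends. Define $\beta_*$ and $\tau=\tau(M_2)$ by
$$\nu(\beta_*)=\max\{1,\sqrt{M_2-1}\},\qquad\tau=2/\beta_*.\tag{2.3}$$

**Lemma 2.4.** *The function $\beta\nu(\beta)$ is nonincreasing, and $\nu$ is a decreasing bijection from $(0,1]$ onto $[1,\infty)$, so (2.3) has a unique solution. Moreover, $\tau=2$ for $M_2\le2$, $\tau(5)=3$, $\tau(9)=4$, and*
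$$\tau\le2\max\{1,\sqrt{M_2-1}\},\qquad\lim_{M_2\to\infty}\frac{\tau}{\sqrt{M_2}}=2\max_{t>0}\frac t{\cosh t}=1.325\ldots$$

*Proof.* The first claim holds because $\sinh(\beta t)/\beta$ increases with $\beta$. It follows that $\nu$ is strictly decreasing. The function $1/\nu(\beta)=\sup_t\sinh(\beta t)/\cosh t$ is finite, convex, and lower semicontinuous on $[0,1]$, hence continuous there. Its values at the endpoints are $0$ and $1$, which gives the bijection.

With $y=\sinh u$,
$$\frac{\cosh3u}{\sinh2u}=2y+\frac1{2y},\qquad\frac{\cosh2u}{\sinh u}=2y+\frac1y.$$
Thus $\nu(\frac23)=2$ and $\nu(\frac12)=2\sqrt2$, which gives the stated values. The bound on $\tau$ follows from $\beta\nu(\beta)\ge\nu(1)=1$. Finally, $\sinh(\beta t)/(\beta\cosh t)$ decreases to $t/\cosh t$ as $\beta\downarrow0$. The convergence is uniform by Dini's theorem on $[0,\infty]$, and the limit follows. ∎

### 2.2 Algorithm Description

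Let $D=(M_2+M_1/\epsilon^2)^{1/2}$ and $\bar\kappa=(1+\nu(\beta_*/2)^2)^{1/2}$. Define a threshold $\Gamma$ by
$$\sqrt\Gamma=\max\{e^{1/\beta_*},\ 2D^2,\ 2\bar\kappa D,\ 2M_1\}.\tag{2.4}$$

> **Algorithm 1** (Critical normalization)
>
> 1. Input $x_1$ and stepsizes $\{\alpha_k\}$.
> 2. For $k=1,2,\dots$, draw $g_k$, put $\rho_k=\max\{\|g_k\|,\Gamma\}$, and set
> $$x_{k+1}\leftarrow x_k-\alpha_k\,\frac{\log\rho_k}{\rho_k^{\beta_*}}\,g_k.$$

Like TRish, this rule is linear for small estimates. For large estimates its step length is $\alpha_k\|g_k\|^{1-\beta_*}\log\|g_k\|$. The logarithm keeps it just clear of the cancellation in Example 2.3.

## 3 Convergence Analysis

Our first lemma shows that Example 2.3 is the worst case among all distributions in all dimensions.

**Lemma 3.1.** *Let $\beta\in(0,1]$, $\kappa=(1+\nu(\beta)^2)^{1/2}$, and $\sigma>0$. Let $w:(0,\infty)\to(0,\infty)$ be nonincreasing, with $r^\beta w(r)$ nondecreasing on $(0,2\kappa\sigma]$. If a random vector $g$ has mean $\mu$ and $\mathbb E\|g\|^2\le\sigma^2\le\kappa^2\|\mu\|^2$, then*
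$$\mu^T\mathbb E[w(\|g\|)g]\ \ge\ \tfrac12w(\sigma)\|\mu\|\left(\|\mu\|-\frac\sigma\kappa\right),$$
*where $w(\|g\|)g$ is read as zero at $g=0$.*

*Proof.* We first show that, for all real $u$ and $v$,
$$e^{-\beta u}(\kappa-\cosh v)\le e^{-\beta v}(\kappa+\cosh u).\tag{3.1}$$
This is immediate if $v\le u$. Otherwise write $u=z-t$ and $v=z+t$ with $t>0$. After multiplication by $e^{\beta z}$, the claim becomes
$$2\kappa\sinh\beta t\le e^z\cosh((1+\beta)t)+e^{-z}\cosh((1-\beta)t).$$
By the inequality of arithmetic and geometric means, the right side is at least
$$2\sqrt{\cosh((1+\beta)t)\cosh((1-\beta)t)}=2\sqrt{\cosh^2t+\sinh^2\beta t}.$$
Since $\cosh t\ge\nu(\beta)\sinh\beta t$, this proves (3.1).

Now put $\lambda=\sup_u e^{-\beta u}/(1+\kappa^{-1}\cosh u)$. This is finite because $\beta\le1$, and taking $u=0$ shows that $\lambda\ge\frac12$. The definition of $\lambda$ and (3.1) give
$$e^{-\beta u}\in I_u:=[\lambda(1-\kappa^{-1}\cosh u),\ \lambda(1+\kappa^{-1}\cosh u)]\quad\text{for all }u.$$
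In particular, $1\in I_0\subseteq I_u$.

Let $r>0$ and $u=\log(r/\sigma)$. If $r\le2\kappa\sigma$, the hypotheses place $w(r)/w(\sigma)$ between $1$ and $e^{-\beta u}$. If $r>2\kappa\sigma$, this ratio lies in $[0,1]$, and $0\in I_u$ because $\cosh u>\kappa$. In both cases $w(r)/w(\sigma)\in I_u$. Since $r\cosh u=\frac12(r^2/\sigma+\sigma)$,
$$\left\|\frac{w(\|g\|)}{w(\sigma)}g-\lambda g\right\|\le\frac\lambda{2\kappa}\left(\frac{\|g\|^2}\sigma+\sigma\right).$$
Taking expectations, $\mathbb E[w(\|g\|)g]/w(\sigma)$ lies within $\lambda\sigma/\kappa$ of $\lambda\mu$. Take the inner product with $\mu$ and use $\lambda\ge\frac12$. ∎

For $w(r)=r^{-\beta}$, the lemma says that $-g/\|g\|^\beta$ is a descent direction in expectation whenever $\mathbb E\|g\|^2<(1+\nu(\beta)^2)\|\mu\|^2$. For $\beta<1$, Example 2.3 shows that this constant cannot be increased. Steps of length $\|g\|^{1/2}$, for instance, tolerate exactly the second-moment ratios below $9$.

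For the rest of this section, write $\beta=\beta_*$ and let $S$ be the map in Algorithm 1. Constants, including the generic $C$, depend only on $(M_1,M_2,\epsilon)$.

**Lemma 3.2.** *There are $h_1,h_2>0$ such that, under Assumption 2.2, whenever $m:=\|\nabla f(x_k)\|>\epsilon$,*
$$\nabla f(x_k)^T\mathbb E_k[S(g_k)]\ge h_1m^{2-\beta}\quad\text{and}\quad\mathbb E_k\|S(g_k)\|^2\le h_2m^{2-2\beta}\log^2(2+m).$$
*When $m\le\epsilon$, one has $\mathbb E_k\|S(g_k)\|^2\le C$.*

*Proof.* Write $S(g)=w(\|g\|)g$. The weight $w$ is constant on $[0,\Gamma]$, and for $r\ge\Gamma$,
$$\frac{d\log w}{d\log r}=-\beta+\frac1{\log r}\in(-\beta,-\beta/2].\tag{3.2}$$
Thus $w$ is nonincreasing and $rw(r)$ is nondecreasing. Let $\sigma=(M_1+M_2m^2)^{1/2}$ and $\rho=\max\{\sigma,\Gamma\}$. Then $\|S(g)\|\le\rho w(\rho)\max\{1,\|g\|/\rho\}$, so
$$\mathbb E_k\|S(g_k)\|^2\le2\rho^{2-2\beta}\log^2\rho.$$
Since $\sigma\le D\max\{m,\epsilon\}$, both second-moment bounds follow.

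Suppose that $\epsilon<m\le\sqrt\Gamma$. By (2.4),
$$\left\|\frac{\mathbb E_k[S(g_k)]}{w(0)}-\nabla f(x_k)\right\|\le\mathbb E_k[\|g_k\|;\,\|g_k\|>\Gamma]\le\frac{D^2m^2}\Gamma\le\frac m2.$$
The inner product in the lemma is therefore at least $\frac12w(0)m^2\ge\frac12w(0)\epsilon^\beta m^{2-\beta}$.

Suppose instead that $m>\max\{\epsilon,\sqrt\Gamma\}$. Put
$$\beta'=\beta-\frac1{2\log m}\in[\beta/2,\beta),\qquad\kappa=(1+\nu(\beta')^2)^{1/2}\le\bar\kappa.$$
By (3.2), $r^{\beta'}w(r)$ is nondecreasing on $(0,m^2]$, and (2.4) gives $2\kappa\sigma\le m^2$. Lemma 2.4 and (2.3) give
$$\kappa^2-M_2\ge\nu(\beta')^2-\nu(\beta)^2\ge(\beta/\beta')^2-1\ge2(\beta-\beta')=\frac1{\log m}.$$
Also $M_1/m^2\le1/(2m)\le1/(2\log m)$. Hence $\sigma^2/m^2\le\kappa^2-1/(2\log m)$, and
$$1-\frac\sigma{\kappa m}\ge\frac12\left(1-\frac{\sigma^2}{\kappa^2m^2}\right)\ge\frac1{4\bar\kappa^2\log m}.$$
Finally, $m\le\rho\le\sqrt\Gamma\,m$, so $w(\sigma)\ge(\sqrt\Gamma\,m)^{-\beta}\log m$. Lemma 3.1 with $\beta'$ now bounds the inner product below by $m^{2-\beta}/(8\bar\kappa^2\Gamma^{\beta/2})$. ∎

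These estimates give a decrease inequality that is valid for every stepsize. Let $\Phi(z)=z\log^2(2+z)$.

**Lemma 3.3.** *There are $\theta_1,\theta_2>0$ such that, under Assumptions 2.1 and 2.2, Algorithm 1 satisfies*
$$\mathbb E_k[f(x_{k+1})]-f(x_k)\le-\theta_1\alpha_k\|\nabla f(x_k)\|^{2-\beta}+\theta_2\alpha_k\left(\Phi(\alpha_kL)^{\tau-1}+\mathbf 1_{\{\|\nabla f(x_k)\|\le\epsilon\}}\right).$$

*Proof.* Let $m=\|\nabla f(x_k)\|$ and $z=\alpha_kL$. If $m>\epsilon$, smoothness and Lemma 3.2 bound the left side by
$$-h_1\alpha_km^{2-\beta}+\tfrac12h_2\alpha_kz\,m^{2-2\beta}\log^2(2+m).$$
If $h_2z\log^2(2+m)\le h_1m^\beta$, the second term is at most half the first in magnitude. Otherwise
$$m^\beta\le Cz\log^2(2+m)\le Cz(1+m^{\beta/2}).$$
This gives, in turn, $m^\beta\le C(z+z^2)$, then $\log(2+m)\le C\log(2+z)$, and then $m^\beta\le C\Phi(z)$. The second term is then at most $C\alpha_k\Phi(z)^{1+(2-2\beta)/\beta}=C\alpha_k\Phi(z)^{\tau-1}$.

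If $m\le\epsilon$, the left side is at most $C\alpha_k(1+z)$. This suffices because $m^{2-\beta}\le C$ and $\tau\ge2$. ∎

All expectations below are finite, since $\|S(g)\|\le w(0)\|g\|$ makes each $x_k$ square integrable.

### 3.1 Sublinearly Diminishing Stepsizes

**Theorem 3.4.** *Algorithm 1 with $\alpha_k=k^{-1/\tau}$ has complexity $K(L)=O(L^\tau\log^{2\tau+2}L)$ as $L\to\infty$. The implied constant depends only on $(M_1,M_2,\epsilon,\Delta,\delta)$.*

*Proof.* Multiply the inequality of Lemma 3.3 by the indicator of $\{T_\epsilon>k\}$, take expectations, and sum over $k\le K$. The left side telescopes to a quantity that is at least $-\Delta$. Also,
$$\Phi(\alpha_kL)\le\alpha_k\Phi(L),\qquad\sum_{k\le K}\alpha_k\ge K^{1-1/\tau},\qquad\sum_{k\le K}\alpha_k^\tau\le1+\log K.$$
Therefore
$$\theta_1\epsilon^{2-\beta}K^{1-1/\tau}\,\mathbb P[T_\epsilon>K]\le\Delta+\theta_2\Phi(L)^{\tau-1}(1+\log K).$$
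For $L\ge1$ and $A\ge1$, take $K=\lceil A\,\Phi(L)^\tau\log^2(2+L)\rceil$. Since $\tau\ge2$,
$$K^{1-1/\tau}\ge\sqrt A\,\Phi(L)^{\tau-1}\log(2+L),$$
whereas $1+\log K\le C(1+\log A)\log(2+L)$. A sufficiently large $A$, independent of $L$, gives $\mathbb P[T_\epsilon>K]\le\delta$. ∎

### 3.2 Constant Stepsizes

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, Algorithm 1 with any constant stepsize $\alpha>0$ satisfies*
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|\le C\left(1+\Phi(\alpha L)\right)^{\tau/2}.$$

*Proof.* Summing Lemma 3.3 yields
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^{2-\beta}\le\frac{\theta_2}{\theta_1}\left(1+\Phi(\alpha L)^{\tau-1}\right)+\frac\Delta{\theta_1\alpha K}.$$
Apply Jensen's inequality, noting that $2-\beta\ge1$ and $(\tau-1)/(2-\beta)=\tau/2$. ∎

An overly large stepsize thus costs Algorithm 1 a polynomial factor in accuracy. By comparison, TRish diverges on $f(x)=\frac12Lx^2$ from any nonzero start, with exact gradients, once $\alpha\gamma_2L>2$.

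## 4 Lower Bounds

It is enough to treat $n=1$. Indeed, suppose that $f$ depends only on the first coordinate and that the estimates are multiples of the first basis vector $\mathbf e$. That coordinate then follows (2.1) with the scalar map $g\mapsto\mathbf e^TS(g\mathbf e)$.

Call a finitely supported real random variable $g$ *admissible* if $\mathbb E[g^2]\le M_2(\mathbb Eg)^2$. Call $S$ *$\epsilon$-safe* if

- $yS(y)>0$ whenever $|y|>\epsilon$, and
- $(\mathbb Eg)\,\mathbb E[S(g)]\ge0$ for every admissible $g$ with $|\mathbb Eg|>\epsilon$.

We show that unsafe maps fail outright and that safe maps must grow.

**Lemma 4.1.** *Suppose that $S$ is not $\epsilon$-safe and that $\{\alpha_k\}$ is bounded with $\sum_k\alpha_k=\infty$.*

*(i) There are convex problems in $\mathcal P(L,\Delta)$ for which $\mathbb P[T_\epsilon=\infty]\to1$ as $L\to\infty$.*

*(ii) For fixed $L$, this probability can be made arbitrarily close to one on a convex problem with a sufficiently large initial gap.*

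*If the first safety condition fails, these conclusions hold for all positive stepsizes.*

*Proof.* For $y>\epsilon$, let $f$ be the Huber function with $f(0)=0$ and $f'(x)=\max\{-y,\min\{Lx,y\}\}$. A start $x_1>0$ has gap at most $yx_1$. Replacing $S(g)$ by $-S(-g)$ reflects the dynamics, so we may assume that the violation occurs at a positive mean $y$.

If $S(y)\le0$, use exact gradients. From any $x_1\ge y/L$ the iterates never move left, which proves both claims.

Otherwise we may assume that the first safety condition holds, so $S(-y)<0$, and that some admissible $g$ with mean $y$ has $\mathbb E[S(g)]<0$. Let $g^{(k)}$ be independent copies of $g$. Use the estimate $g^{(k)}f'(x_k)/y$ when $x_k>0$, and the exact derivative otherwise. Assumption 2.2 holds.

Define an auxiliary sequence by $z_1=x_1$ and $z_{k+1}=z_k+\alpha_kV_k$, where $V_k=-S(g^{(k)})$ if $z_k>0$ and $V_k=-S(-y)$ otherwise. The $V_k$ take finitely many values, and their conditional means are bounded below by a positive constant. With $A_k=\sum_{j\le k}\alpha_j$, boundedness of the stepsizes gives $\sum_k\alpha_k^2/A_k^2<\infty$. The strong law for martingales therefore gives $z_k\to\infty$ almost surely.

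The sums $\sum_{j\le k}\alpha_jV_j$ lie in a countable set that does not depend on $x_1$. We may thus choose $x_1\in(0,\Delta/y]$, independently of $L$, so that no $z_k$ can vanish. Then $\inf_k|z_k|>0$ almost surely. On the event $\{\inf_k|z_k|\ge y/L\}$, we have $x_k=z_k$ and $|f'(x_k)|=y$ for all $k$. This proves (i).

For (ii), the same strong law shows that the partial sums of $-\alpha_kS(g^{(k)})$ are almost surely bounded below. For large $x_1$, the iterates therefore remain in $[y/L,\infty)$ with probability close to one. ∎

Call $\epsilon<r_0<r_1<\cdots$ a *ladder* if $r_j\to\infty$ and $\sup_jr_{j+1}/r_j<\infty$. Say that $S$ *has growth $p$* if $S(r_j)\ge cr_j^p$ along some ladder, for some $c>0$.

**Lemma 4.2.** *Let $S$ be $\epsilon$-safe.*

*(i) Let $p\in(0,1)$, and let $\xi$ be admissible with positive mean and values in $\{-1\}\cup(1,\infty)$. If $\mathbb E[\xi^p;\,\xi>0]\le\mathbb P[\xi=-1]$, then $S$ has growth $p$.*

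*(ii) If $M_2>1$, then $S$ has growth $1-\beta_*$.*

*Proof.* For (i), fix $r_0>\max\{\epsilon,\epsilon/\mathbb E\xi\}$. For $|a|\ge r_0$, put $U(a)=\operatorname{sign}(a)S(a)/|a|^p>0$. Safety applied to $a\xi$ gives
$$\mathbb E[\xi^pU(a\xi);\,\xi>0]\ge\mathbb P[\xi=-1]\,U(-a)\ge\mathbb E[\xi^p;\,\xi>0]\,U(-a).$$
Hence some value $v>1$ of $\xi$ satisfies $U(av)\ge U(-a)$. Given $r_j$, apply this first with $a=-r_j$ and then with $a=r_jv$. We obtain values $v,v'>1$ of $\xi$ with
$$U(r_jvv')\ge U(-r_jv)\ge U(r_j).$$
Set $r_{j+1}=r_jvv'$. Since $\xi$ has finite support, this defines a ladder, and $U(r_j)\ge U(r_0)$ along it.

For (ii) with $M_2>2$, use Example 2.3 with $\beta=\beta_*$ and a minimizing $t$. By (2.2) and (2.3), this variable satisfies the hypotheses of (i).

If $1<M_2\le2$, then $1-\beta_*=0$. Fix $a>\epsilon$ and $0<q<1-1/M_2$. Let $g=-a$ with probability $q$ and $g=r$ otherwise. As $r\to\infty$, the mean diverges and $\mathbb E[g^2]/(\mathbb Eg)^2\to1/(1-q)<M_2$. Safety then gives $S(r)\ge q|S(-a)|/(1-q)>0$ for all large $r$. ∎

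### 4.1 Arbitrary Bounded Stepsizes

The next lemma converts growth into wasted iterations. It uses exact gradients and allows the step rule to vary with $k$.

**Lemma 4.3.** *Consider $x_{k+1}=x_k-s_k(f'(x_k))$ on $\mathbb R$, where the functions $s_k$ do not depend on $L$. Suppose that $s_k(r_0)>0$ for some $r_0>\epsilon$ and all $k$. For all large $L$, each of the following can be achieved by an objective satisfying Assumption 2.1, with $c>0$ independent of $L$.*

*(i) $T_\epsilon\ge cL^2$.*

*(ii) $T_\epsilon$ is as large as desired, provided that $\sum_ks_k(r_0)<\infty$.*

*(iii) $T_\epsilon\ge cL^{2+2pa}$, provided that $p\in(0,1]$, $a>0$, $(1-p)a<1$, and $s_k(r_j)\ge c_kr_j^p$ along a ladder starting at $r_0$, with every $c_k>0$.*

*Proof.* We prescribe derivatives $y_k$, put $d_k=s_k(y_k)>0$ and $x_{k+1}=x_k-d_k$, and then interpolate.

For (i) and (ii), let $J=1$. For (iii), fix numbers $0=a_1<\cdots<a_J=a$ whose increments are smaller than $1-(1-p)a$. Then $a_{k+1}<1+pa_k$ for $k<J$, and $a_k<1+pa_k$ for $k\le J$.

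For $2\le k\le J$, let $y_k$ be the least ladder point that is at least $L^{a_k}$. For all other $k$, let $y_k=r_0$. In case (iii), $y_k=\Theta(L^{a_k})$ and $d_k=\Omega(L^{pa_k})$ for $k\le J$. Since $J$ does not depend on $L$, in all three cases
$$\max\{y_k,y_{k+1}\}\le Ld_k/8\qquad\text{for }k\le J\text{ and large }L.\tag{4.1}$$

Given an integer $N\ge0$, define, for $k\le J+N$ and $x\in[x_{k+1},x_k]$,
$$f'(x)=\max\{y_k-L(x_k-x),\ \ y_{k+1}-L(x-x_{k+1})\}.$$
Set $f'=r_0$ to the right of $x_1$. To the left of $\bar x=x_{J+N+1}$, set $f'(x)=\max\{0,r_0-L(\bar x-x)\}$. Because $|y_{k+1}-y_k|\le Ld_k$, the function $f'$ is $L$-Lipschitz and $f'(x_k)=y_k>\epsilon$. The method therefore visits the prescribed points, and $T_\epsilon>N+1$.

It remains to bound the initial gap. Integration gives
$$f(x_{k+1})-f(x_k)\ge\tfrac14Ld_k^2-d_k\max\{y_k,y_{k+1}\}.$$
By (4.1), each step $k\le J$ raises $f$ by at least $Ld_k^2/8$. Each later step lowers it by at most
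$$r_0d_k-\tfrac14Ld_k^2\le\min\{r_0^2/L,\ r_0d_k\}.$$
Thus $f(x_k)\ge f(x_1)$ at all prescribed points if $N=\lfloor L^2d_J^2/(8r_0^2)\rfloor$. In case (ii), the same holds for every $N$ once $Ld_1^2/8\ge r_0\sum_kd_k$.

On $[x_{k+1},x_k]$, the minimum of $f$ is attained at $x_{k+1}$ unless $f'$ takes a negative value. In that case the only other candidate is $x_k-y_k/L$, where the value is $f(x_k)-y_k^2/(2L)$. For $2\le k\le J$, (4.1) gives $y_k^2/(2L)\le Ld_{k-1}^2/128$, which is less than the preceding rise. Every other dip, including the one to the left of $\bar x$, has depth at most $r_0^2/(2L)$. Hence
$$f(x_1)-\inf f\le r_0^2/(2L)\le\Delta$$
for large $L$. The stated bounds follow from the choice of $N$. ∎

We can now prove the main lower bound.

**Theorem 4.4.** *Every normalized method satisfies at least one of the following.*

*(a) There are convex problems in $\mathcal P(L,\Delta)$ for which $\mathbb P[T_\epsilon=\infty]\to1$ as $L\to\infty$.*

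*(b) For every $\tau'<\tau(M_2)$ and all large $L$, some problem in $\mathcal P(L,\Delta)$ with exact gradients has $T_\epsilon>L^{\tau'}$.*

*Consequently,*
$$\liminf_{L\to\infty}\frac{\log K(L)}{\log L}\ge\tau(M_2).$$
*For Algorithm 1 with $\alpha_k=k^{-1/\tau}$, the limit exists and equals $\tau(M_2)$.*

*Proof.* If the first safety condition fails, Lemma 4.1 gives (a). Assume that it holds, so that Lemma 4.3 applies with $s_k=\alpha_kS$. Summable stepsizes then give (b), by Lemma 4.3(ii). Nonsummable stepsizes with an unsafe map give (a), by Lemma 4.1.

Suppose finally that $S$ is $\epsilon$-safe. If $M_2\le2$, then $\tau=2$ and Lemma 4.3(i) gives (b). If $M_2>2$, then $S$ has growth $p=1-\beta_*$ by Lemma 4.2, so Lemma 4.3(iii) applies for every $a\in(0,1/\beta_*)$. As $a\uparrow1/\beta_*$,
$$2+2pa\ \uparrow\ 2+\frac{2(1-\beta_*)}{\beta_*}=\tau,$$
which gives (b). The last assertion follows from Theorem 3.4. ∎

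The problems in (b) are noiseless. A method that can tolerate relative noise $M_2$ therefore pays the exponent $\tau(M_2)$ even when no noise is present.

**Corollary 4.5.**

*(i) No single normalized method has polynomially bounded complexity for every $M_2$, even if the degree may depend on $M_2$.*

*(ii) For any positive sequences $\{\alpha_k\}$, $\{\gamma_{1,k}\}$, $\{\gamma_{2,k}\}$ that do not depend on $L$ and satisfy $\gamma_{1,k}\ge\gamma_{2,k}$, TRish has $\log K(L)/\log L\to\infty$.*

*Proof.* A method as in (i) would satisfy (b) for every $M_2$. The problems in (b) satisfy Assumption 2.2 for all noise constants, and $\tau$ is unbounded, which is a contradiction. For (ii), the TRish step satisfies $s_k(r)\ge\alpha_k\gamma_{2,k}r$ for all $r>0$. Apply Lemma 4.3(iii) with $p=1$ and arbitrary $a$. ∎

### 4.2 Constant Stepsizes

With a constant stepsize, (2.1) describes every deterministic rule whose step is a fixed Borel function of the current estimate. The next result shows that Theorem 3.5 is optimal among these rules, up to logarithmic factors.

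**Theorem 4.6.** *Let $M_2>1$, and fix any Borel map $S$ and constant stepsize $\alpha>0$. There is $c>0$ such that, for all large $L$, some problem in $\bigcup_{\Delta'>0}\mathcal P(L,\Delta')$ satisfies*
$$\mathbb P\left[\|\nabla f(x_k)\|\ge cL^{\tau/2}\ \text{ for all }k\right]\ge1-\delta.$$
*If $S$ is odd, the problem can be taken convex.*

*Proof.* If $S$ is not $\epsilon'$-safe for any $\epsilon'>0$, apply Lemma 4.1(ii) with $L^{\tau/2}$ in place of $\epsilon$.

Otherwise Lemma 4.2 gives $S(r_j)\ge c_0r_j^{1-\beta_*}$ along a ladder. Let $r$ be the largest ladder point with $r^{\beta_*}\le c_0\alpha L/(2\pi)$. For large $L$ this point exists and $r\ge cL^{\tau/2}$. The step $d=\alpha S(r)$ satisfies $d\ge2\pi r/L$.

Use exact gradients, $x_1=0$, and
$$f(x)=\frac{rd}{2\pi}\sin\frac{2\pi x}d.$$
Then $|f''|\le L$, and $x_k=-(k-1)d$ with $f'(x_k)=r$ for all $k$. If $S$ is odd, take instead $f(x)=rx^2/d$ and $x_1=d/2$. Then $f''\le L$, and the iterates alternate between $\pm d/2$, where $|f'|=r$. ∎

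### 4.3 Mini-Batch Estimates

Suppose now that $g_k$ is the average of $b$ conditionally independent, identically distributed samples, each satisfying Assumption 2.2. For $b\ge2$ such an average cannot have the two-point law of Example 2.3. We can nevertheless determine the order of the optimal exponent.

**Theorem 4.7.** *Fix $b\ge1$ and let $\nu_b=\sqrt{(M_2-1)/b}$. With these estimates, every normalized method has*
$$\liminf_{L\to\infty}\frac{\log K(L)}{\log L}\ge\max\{2,\ \tfrac45(\nu_b-2)\},$$
*and some normalized method has $K(L)\le L^{2\max\{1,\nu_b\}+o(1)}$.*

*Proof.* The average satisfies Assumption 2.2 with constants $(M_1/b,\,1+\nu_b^2)$. Theorem 3.4 and Lemma 2.4 give the upper bound.

For the lower bound, restrict the word "admissible" to averages of $b$ independent copies of an admissible variable. Lemmas 4.1 and 4.2(i) hold with the same proofs. As in Theorem 4.4, the exponent is therefore at least $2$. It is at least $2/\beta$ if some such average satisfies the hypotheses of Lemma 4.2(i) with $p=1-\beta$.

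We may assume that $\nu_b>4$. Put $\eta=2/(\nu_b-2)\in(0,1)$. Let one sample equal $-1+4b(1+\eta)$ with probability $1/(4b)$, and $-1$ otherwise. Its mean is $\eta$, and its variance is at most $4b(1+\eta)^2=(M_2-1)\eta^2$.

The average $\xi$ of $b$ copies is either $-1$ or greater than $3$, and $q:=\mathbb P[\xi=-1]\ge\frac34$. Define $\beta\in(0,1)$ by $3^\beta=1+4\eta/3$. Then
$$\mathbb E[\xi^{1-\beta};\,\xi>0]\le3^{-\beta}\,\mathbb E[\xi;\,\xi>0]=3^{-\beta}(q+\eta)\le q.$$
Finally, $2/\beta\ge3\log3/(2\eta)\ge\frac45(\nu_b-2)$. ∎

For tuned SG, the batch size affects only the constant in the $O(L)$ bound. For untuned normalized methods it affects the exponent. A batch size of order $M_2$ is necessary and sufficient to keep that exponent bounded as $M_2\to\infty$.

## 5 Conclusion

For a fixed normalization with bounded predetermined stepsizes, the best dependence of the iteration complexity on an unknown $L$ is $L^{\tau(M_2)+o(1)}$. The linear treatment of large estimates in TRish leads to superpolynomial complexity. Step lengths that grow like $\|g\|^{1-2/\tau}\log\|g\|$ attain the optimal exponent.

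These results identify exponents. A factor $L^{o(1)}$ separates Theorems 3.4 and 4.4, and a logarithmic factor separates Theorems 3.5 and 4.6. We have not optimized the dependence on $\epsilon$ or tested Algorithm 1 numerically. The objectives in Lemma 4.3 are nonconvex, so Theorem 4.4 does not settle the complexity under convexity or the Polyak–Łojasiewicz condition.

Finally, Lemma 4.2 uses the same map at every iteration. Apart from Corollary 4.5(ii), we claim no exponent above $2$ for normalizations whose shape changes with $k$, and we do not expect their optimal exponent to be unbounded in $M_2$. Determining it is a natural next question.
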